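\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\compress}{\textsc{Compress}}

\begin{document}

\title{A Short Convergence Proof for Compressed Push-Pull\\ Over General Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Shi, Pu and Yan proved that Compressed Push-Pull (CPP) and its broadcast-like variant (B-CPP) converge linearly for smooth and strongly convex objectives, general directed networks and unbiased compressors of any relative variance. We give one short proof for both methods. Each error term is divided by the parameter that governs its decay, after which all interactions but one fall into a single vanishing remainder. No system of linear inequalities has to be solved. The proof gives an explicit contraction factor that is no larger than the original one, and an explicit parameter threshold that does not depend on the strong convexity constant.
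\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, communication compression, directed graphs, Lyapunov functions, linear convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\mathbb{R}^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which only agent $i$ knows $f_i$, and the $n$ agents exchange messages along the edges of a directed graph. Such problems arise in learning and estimation whenever the data cannot be gathered in one place.

After the decentralized subgradient method~\cite{dgd}, linear rates for smooth and strongly convex objectives were obtained by EXTRA~\cite{extra} and by gradient tracking~\cite{quli,diging}. The Push-Pull/$\mathcal{AB}$ method~\cite{pushpull,ab} carries gradient tracking to directed graphs by pairing a row stochastic matrix with a column stochastic one. A separate line of work shortens the messages by compressing differences~\cite{diana,choco}. This technique is compatible with linear convergence when the mixing matrix is doubly stochastic~\cite{lead,cgt}.

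Song, Shi, Pu and Yan~\cite{cpp} joined the two lines in the Compressed Push-Pull method (CPP). Their main theorem~\cite[Theorem~7]{cpp} states that CPP converges linearly in mean square for all sufficiently small $\gamma$, when the two averaging parameters and the stepsizes have orders $\gamma$, $\gamma^2$ and $\gamma^3$. The proof builds contraction norms from Jordan forms and derives a $5\times5$ system of linear inequalities. It then bounds the spectral radius of that system and runs an induction along its Perron vector. The broadcast-like variant B-CPP~\cite[Theorem~13]{cpp} has a separate proof, with a $7\times7$ system.

The closest later work that we know is~\cite{rcpp1,rcpp2}, which treats a modified algorithm under more general compressors. Its Lyapunov function adds weighted error terms to the function value gap, and we borrow this form. That analysis still uses the norms of~\cite{cpp} and a coupled system of four inequalities, against which the weights are balanced. Two-timescale arguments have been applied to another compressed method in~\cite{modular}, and general theorems of this kind are given in~\cite{timescale}. Those theorems keep the fast dynamics fixed while the slow step shrinks. In CPP the mixing slows down too, and the noise in the averaged iterate has a larger order than its drift.

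Our proof rests on the following observation. The optimality gap, the consensus error, the tracking error and the momentum error decay at speeds of order $\gamma^3$, $\gamma^2$, $\gamma$ and $1$, respectively. With one exception, whatever disturbs one of these quantities is smaller than its speed by a factor $O(\gamma)$. We therefore divide each quantity by its speed and add, without recording which error disturbs which. The exception is the effect of the network errors on the optimality gap. It acts in one direction only, so a single weight absorbs it. Scaling the blocks of a Lyapunov function by their speeds is a classical idea from multi-parameter singular perturbation theory~\cite{kk}. The error quantities themselves come from~\cite{pushpull,cpp}.

Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof that CPP converges linearly under the assumptions and parameter scalings of~\cite{cpp}, including uncoordinated stepsizes. The contraction factor is $1-\mu\bar\alpha$, where $\mu$ is the strong convexity constant and $\bar\alpha$ is the effective stepsize. The threshold for $\gamma$ is in closed form and does not involve $\mu$.
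\item Apart from the gradient tracking identity, the proof uses only conditional means and second moments of one step. As a result, B-CPP needs just a few more lines. Its admissible momentum parameter grows from order $n^{-2}$ to order $n^{-1}$.
\end{itemize}

Section~\ref{sec:notation} fixes the setting. Sections~\ref{sec:cpp} and~\ref{sec:bcpp} treat CPP and B-CPP. Section~\ref{sec:compare} compares the constants with those of~\cite{cpp}, and Section~\ref{sec:conclusions} concludes.

\section{Notation and Assumptions}\label{sec:notation}

Points of $\mathbb{R}^p$ and gradients are written as rows. If $X\in\mathbb{R}^{n\times p}$ has rows $x_i$, then $\nabla F(X)$ has rows $\nabla f_i(x_i)$. We write $\one$ for the all-ones column, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\op}$ for the spectral norm. The symbol $\E_k$ denotes expectation conditional on everything before iteration $k$, and
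\[
  \|Z\|_k=\big(\E_k\|Z\|^2\big)^{1/2}.
\]
By Minkowski's inequality, $\|\cdot\|_k$ satisfies the triangle inequality. The three assumptions below are those of~\cite{cpp}.

\begin{assumption}\label{as:f}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assumption}

Let $x^*$ be the minimizer of $f$. We use the textbook consequences~\cite[Section~2.1]{nesterov}
\begin{gather}
  f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2, \label{eq:smooth}\\
  \tfrac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac1{2\mu}\|\nabla f(x)\|^2. \label{eq:convex}
\end{gather}

Call $j$ a \emph{root} of a row stochastic matrix $B$ if for every $i$ there is an $m\ge0$ with $(B^m)_{ij}>0$. Equivalently, $j$ is the root of a spanning tree in the graph of $B$.

\begin{assumption}\label{as:graph}
The nonnegative $n\times n$ matrices $R$ and $C$ are supported on the communication graph and satisfy $R\one=\one$ and $\one^\top C=\one^\top$. The matrices $R$ and $C^\top$ have a common root.
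\end{assumption}

The roots form the only closed communicating class of the corresponding Markov chain. For such a chain the eigenvalue $1$ is simple, and the stationary distribution is positive exactly on that class. Hence there are unique nonnegative columns $s_R$ and $s_C$ with
\[
  s_R^\top R=s_R^\top,\qquad Cs_C=s_C,\qquad \one^\top s_R=\one^\top s_C=n,
\]
and $s_R^\top s_C>0$. Define the projections
\[
  \Pi_R=I-\tfrac1n\one s_R^\top,\qquad \Pi_C=I-\tfrac1n s_C\one^\top .
\]
A probability vector has Euclidean norm at most $1$. So for $B\in\{R,C\}$ we have the bounds $\|s_B\|\le n$, $\|B\|_{\op}\le\sqrt n$ and $\|B-I\|_{\op}\le2\sqrt n$, which we use without comment.

\begin{assumption}\label{as:comp}
There is a constant $C_2$ such that the output of each call $\compress(x)$ has mean $x$ and mean squared error at most $C_2\|x\|^2$, conditionally on the earlier iterations and on which agent makes the call.
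\end{assumption}

In particular, the output has second moment at most $(1+C_2)\|x\|^2$.

\section{The Compressed Push-Pull Method (CPP)}\label{sec:cpp}

Agent $i$ holds a decision variable, a gradient tracker and a momentum, which are the $i$-th rows of $X^k$, $Y^k$ and $U^k$. It uses a stepsize $\alpha_i\ge0$, and we put $\balpha=\mathrm{Diag}(\alpha_1,\dots,\alpha_n)$. CPP starts from any $X^0$, with $Y^0=\nabla F(X^0)$ and $U^0=0$. At iteration $k$ it forms the messages
\[
  P^k=\compress(X^k-U^k),\qquad Q^k=\compress(Y^k)
\]
row by row, and sets
\begin{subequations}\label{eq:cpp}
\begin{align}
  X^{k+1}&=(1-\beta)X^k+\beta R(U^k+P^k)-\balpha Y^k, \label{eq:X}\\
  Y^{k+1}&=Y^k+\gamma(C-I)Q^k+\nabla F(X^{k+1})-\nabla F(X^k), \label{eq:Y}\\
  U^{k+1}&=U^k+\eta P^k. \label{eq:U}
\end{align}
\end{subequations}
Write $D^k=X^k-U^k$ and $\omega=1+C_2$. All that we need from Assumption~\ref{as:comp} is
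\begin{equation}\label{eq:msg}
  \E_kP^k=D^k,\qquad \E_kQ^k=Y^k,\qquad
  \|P^k\|_k^2\le\omega\|D^k\|^2,\qquad \|Q^k\|_k^2\le\omega\|Y^k\|^2 .
\end{equation}

\subsection{Convergence Analysis for CPP}

Fix $\alpha',\beta',w>0$ and $0<\eta<2/\omega$. The effective stepsize is $\bar\alpha=s_R^\top\balpha s_C/n$. Throughout the analysis, $0<\gamma\le1$ and, as in~\cite{cpp},
\begin{equation}\label{eq:scaling}
  \beta=\beta'\gamma^2,\qquad \max_i\alpha_i\le\alpha'\gamma^3\le w\bar\alpha .
\end{equation}
Let $\bar x^k=s_R^\top X^k/n$ and $g^k=\nabla f(\bar x^k)$, so that $\Pi_RX^k=X^k-\one\bar x^k$. Define the network error $r_k\ge0$ and the total error $e_k\ge0$ by
\[
  r_k^2=\|\Pi_RX^k\|^2+\|\Pi_CY^k\|^2+\|D^k\|^2,\qquad e_k^2=\|g^k\|^2+r_k^2 .
\]
Within one iteration we drop the index $k$ from the variables, and write $\Delta Z=Z^{k+1}-Z^k$.

The first lemma is the classical integral solution of Lyapunov's equation.

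\begin{lemma}\label{lem:forms}
There are a constant $\lambda$ and, for each $B\in\{R,C\}$, a positive semidefinite symmetric bilinear form $\langle\cdot,\cdot\rangle_B$ on $\mathbb{R}^{n\times p}$, with seminorm $\|\cdot\|_B$, such that for all $Z$,
\[
  2\langle Z,(B-I)Z\rangle_B=-\|\Pi_BZ\|^2,\qquad
  \|Z\|_B^2\le\lambda\min\{\|Z\|^2,\|\Pi_BZ\|^2\}.
\]
\end{lemma}

\begin{proof}
The projection $\Pi_B$ commutes with $B$, and its kernel is $\ker(B-I)$. On the range of $\Pi_B$, the eigenvalues of $B$ therefore differ from $1$. They lie in the closed unit disk, so their real parts are less than $1$. Thus $H_t=\exp(t(B-I))\Pi_B$ decays exponentially, and we may set
\[
  \langle Z,Z'\rangle_B=\int_0^\infty\langle H_tZ,H_tZ'\rangle\,dt,\qquad
  \lambda=\max_{B\in\{R,C\}}\int_0^\infty\|H_t\|_{\op}^2\,dt .
\]
The identity follows by integrating $\frac{d}{dt}\|H_tZ\|^2=2\langle H_tZ,H_t(B-I)Z\rangle$. The bound follows from $H_t=H_t\Pi_B$.
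\end{proof}

The second lemma is the only place where the algorithm enters. It uses the constants
\[
  \tau=\eta(2-\omega\eta),\qquad \ell=n(L+2),\qquad
  K_0=4\beta'n\sqrt\omega+\alpha'\ell,\qquad K=(1+L)K_0+2\ell\sqrt{n\omega}.
\]
They do not depend on $\gamma$, and they satisfy $0<\tau\le1$ and $K\ge\max\{1,\alpha'\ell\}$.

\begin{lemma}\label{lem:moments}
At every iteration,
\begin{subequations}\label{eq:moments}
\begin{gather}
  \|Y-s_Cg\|\le\ell r,\qquad \|\balpha Y\|\le K\gamma^3e, \label{eq:mT}\\
  \E_k\Delta X=\beta(R-I)X-\balpha Y,\qquad \|\Delta X\|_k\le K\gamma^2e, \label{eq:mX}\\
  \|\E_k\Delta Y-\gamma(C-I)Y\|\le K\gamma^2e,\qquad \|\Delta Y\|_k\le K\gamma e, \label{eq:mY}\\
  \|X^k-U^{k+1}\|_k^2\le(1-\tau)\|D\|^2. \label{eq:mU}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
Since $\one^\top(C-I)=0$, induction in~\eqref{eq:Y} gives $\one^\top Y=\one^\top\nabla F(X)$. Hence
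\[
  Y-s_Cg=\Pi_CY+\tfrac1ns_C\one^\top\big(\nabla F(X)-\nabla F(\one\bar x)\big),
\]
which has norm at most $(1+nL)r$. It follows that $\|Y\|\le n\|g\|+(1+nL)r\le\ell e$, and \eqref{eq:mT} holds.

By~\eqref{eq:X}, we have $\Delta X=\beta(R-I)X+\beta R(P-D)-\balpha Y$. The middle term has mean zero, $\|P-D\|_k\le\|P\|_k\le\sqrt\omega\,e$, and $(R-I)X=(R-I)\Pi_RX$. This gives the mean in~\eqref{eq:mX}, and it bounds $\|\Delta X\|_k$ by $\beta(2\sqrt n+\sqrt{n\omega})e+\alpha'\gamma^3\ell e$. Therefore
\begin{equation}\label{eq:K0}
  \|\Delta X\|_k\le K_0\gamma^2e .
\end{equation}

In~\eqref{eq:Y}, the gradient difference now has $\|\cdot\|_k$-norm at most $LK_0\gamma^2e$. The term $\gamma(C-I)Q$ has mean $\gamma(C-I)Y$ and $\|\cdot\|_k$-norm at most $2\gamma\sqrt{n\omega}\,\ell e$. This proves~\eqref{eq:mY}.

Finally, $X^k-U^{k+1}=D-\eta P$. The usual computation for compressed differences~\cite{diana} gives
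\[
  \|D-\eta P\|_k^2=(1-2\eta)\|D\|^2+\eta^2\|P\|_k^2\le(1-\tau)\|D\|^2. \qedhere
\]
\end{proof}

We now divide each error by its own speed. Put
\[
  \Psi^k=\frac{f(\bar x^k)-f(x^*)}{\bar\alpha},\qquad
  \Phi^k=\frac{\|X^k\|_R^2}{\beta}+\frac{\|Y^k\|_C^2}{\gamma}+\frac{\|D^k\|^2}{\tau},\qquad
  N=\frac\lambda{\beta'}+\lambda+\frac1\tau .
\]

\begin{lemma}\label{lem:drift}
The relations~\eqref{eq:moments} imply
\begin{align}
  \E_k\Delta\Phi&\le-r^2+3NK^2\gamma e^2, \label{eq:Phi}\\
  \E_k\Delta\Psi&\le-\tfrac34\|g\|^2+w^2\ell^2r^2+\frac{Lw}{2\alpha'}K^2\gamma e^2. \label{eq:Psi}
\end{align}
\end{lemma}

\begin{proof}
Expanding the square gives $\E_k\Delta\|Z\|_B^2=2\langle Z,\E_k\Delta Z\rangle_B+\E_k\|\Delta Z\|_B^2$. By Lemma~\ref{lem:forms}, both $\|X\|_R$ and $\|Y\|_C$ are at most $\sqrt\lambda\,e$. So Lemma~\ref{lem:forms}, \eqref{eq:mT}--\eqref{eq:mY} and the Cauchy--Schwarz inequality yield
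\begin{align*}
  \E_k\Delta\|X\|_R^2&\le-\beta\|\Pi_RX\|^2+\lambda(2K\gamma^3+K^2\gamma^4)e^2,\\
  \E_k\Delta\|Y\|_C^2&\le-\gamma\|\Pi_CY\|^2+\lambda(2K\gamma^2+K^2\gamma^2)e^2.
\end{align*}
Since $D^{k+1}=(X^k-U^{k+1})+\Delta X$, we also have $\|D^{k+1}\|_k\le\sqrt{1-\tau}\,\|D\|+K\gamma^2e$. Squaring gives
\[
  \E_k\Delta\|D\|^2\le-\tau\|D\|^2+(2K\gamma^2+K^2\gamma^4)e^2 .
\]
Divide the three inequalities by $\beta=\beta'\gamma^2$, $\gamma$ and $\tau$, respectively, and add. As $\gamma\le1\le K$, we obtain~\eqref{eq:Phi}.

Next, $\Delta\bar x=s_R^\top\Delta X/n$ and $s_R^\top(R-I)=0$. So~\eqref{eq:mX} gives $\|\Delta\bar x\|_k\le K\gamma^2e$ and
\[
  \E_k\Delta\bar x=-\bar\alpha g-\tfrac1ns_R^\top\balpha(Y-s_Cg).
\]
By~\eqref{eq:mT} and~\eqref{eq:scaling}, the last term has norm at most $\bar\alpha w\ell r$. Then~\eqref{eq:smooth} gives
\[
  \E_k\Delta\Psi\le-\|g\|^2+w\ell r\|g\|+\frac{LK^2\gamma^4}{2\bar\alpha}e^2 .
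\]
Now use $w\ell r\|g\|\le\frac14\|g\|^2+w^2\ell^2r^2$ and $\gamma^3/\bar\alpha\le w/\alpha'$.
\end{proof}

The only positive term in Lemma~\ref{lem:drift} without a factor $\gamma$ is $w^2\ell^2r^2$. To absorb it, define
\begin{equation}\label{eq:V}
  M=w^2\ell^2+\tfrac34,\qquad V^k=\Psi^k+M\Phi^k,\qquad
  \gamma_0=\frac1{K^2(12MN+2Lw/\alpha')}<1 .
\end{equation}

\begin{theorem}\label{thm:cpp}
Let Assumptions~\ref{as:f}--\ref{as:comp} hold, and fix $\alpha',\beta',w>0$ and $0<\eta<2/(1+C_2)$. Let $0<\gamma\le\gamma_0$, and let $\beta$ and the stepsizes satisfy~\eqref{eq:scaling}. Then $0<\mu\bar\alpha<1$, and the iterates of CPP satisfy, for all $k\ge0$,
\begin{equation}\label{eq:rate}
  \E\|\bar x^k-x^*\|^2\le\frac{2\bar\alpha V^0}{\mu}(1-\mu\bar\alpha)^k,\qquad
  \E\|\Pi_RX^k\|^2\le\E e_k^2\le2V^0(1-\mu\bar\alpha)^k .
\end{equation}
\end{theorem}

\begin{proof}
Adding $M$ times~\eqref{eq:Phi} to~\eqref{eq:Psi} gives
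\begin{equation}\label{eq:descent}
  \E_kV^{k+1}\le V^k-\Big(\frac34-\frac{\gamma}{4\gamma_0}\Big)e_k^2\le V^k-\frac12e_k^2 .
\end{equation}
Since $s_R^\top s_C\le n^2$, we have $0<\mu\bar\alpha\le nL\alpha'\gamma^3\le K\gamma^3<1$. Lemma~\ref{lem:forms} gives $\Phi^k\le N\gamma^{-2}r_k^2$. Together with~\eqref{eq:convex}, these bounds show that
\[
  \mu\bar\alpha V^k\le\tfrac12\|g^k\|^2+KMN\gamma\,r_k^2\le\tfrac12e_k^2 .
\]
Hence $\E_kV^{k+1}\le(1-\mu\bar\alpha)V^k$, and so $\E V^k\le(1-\mu\bar\alpha)^kV^0$. To finish, note that $\|\bar x^k-x^*\|^2\le2\bar\alpha V^k/\mu$ by~\eqref{eq:convex}, and that $e_k^2\le2V^k$ by~\eqref{eq:descent} because $V^{k+1}\ge0$.
\end{proof}

\begin{remark}
Convexity entered only through~\eqref{eq:convex}, so the individual $f_i$ need not be convex if $f$ is $\mu$-strongly convex. Lemma~\ref{lem:forms} allows eigenvalues other than $1$ on the unit circle, so $R$ and $C$ may be periodic.
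\end{remark}

\section{The Broadcast-like Method (B-CPP)}\label{sec:bcpp}

At iteration $k$ of B-CPP, an agent $i_k$ is drawn uniformly and independently of the past, and only this agent transmits. Let $P^k$ and $Q^k$ now be zero outside row $i_k$. In that row they equal $n\,\compress(x_{i_k}^k-u_{i_k}^k)$ and $n\,\compress(y_{i_k}^k)$, respectively. Let $d_j\ge1$ be the number of positive entries in row $j$ of $R$, and let $\alpha$ be the common stepsize. Define diagonal matrices $S^k$ and $T^k$ by
\[
  S^k_{jj}=\begin{cases}n/d_j&\text{if }R_{ji_k}>0,\\0&\text{otherwise,}\end{cases}
  \qquad
  T^k_{jj}=\begin{cases}\alpha&\text{if }j=i_k\text{ or }R_{ji_k}+C_{ji_k}>0,\\0&\text{otherwise.}\end{cases}
\]
In this notation, the matrix form of B-CPP in~\cite[Section~IV]{cpp} has the same initialization as CPP and the same updates~\eqref{eq:Y} and~\eqref{eq:U}. It replaces~\eqref{eq:X} by
\begin{equation}\label{eq:bX}
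  X^{k+1}=X^k+\beta S^k(RU^k-X^k)+\beta RP^k-T^kY^k .
\end{equation}
Take $\alpha=\alpha'\gamma^3$ and $\beta=\beta'\gamma^2$. We keep the other definitions of Section~\ref{sec:cpp}, now with
\[
  \omega=n(1+C_2),\qquad \balpha=\E T^k,\qquad w=n^2/(s_R^\top s_C).
\]
The diagonal entries of $\balpha$ lie in $[\alpha/n,\alpha]$, so~\eqref{eq:scaling} holds.

\begin{lemma}\label{lem:bmoments}
The iterates of B-CPP satisfy~\eqref{eq:moments}.
\end{lemma}

\begin{proof}
Averaging Assumption~\ref{as:comp} over $i_k$ gives~\eqref{eq:msg} with the new $\omega$. The proof of Lemma~\ref{lem:moments} used~\eqref{eq:X} only to compute $\E_k\Delta X$ and to obtain~\eqref{eq:K0}, so it suffices to redo these two steps. Since $\E_kS=I$,
\[
  \E_k\Delta X=\beta(RU-X)+\beta RD-\balpha Y=\beta(R-I)X-\balpha Y .
\]
The matrix $RU-X=(R-I)\Pi_RX-RD$ has norm at most $3\sqrt n\,e$. Moreover, $\|S\|_{\op}\le n\le\omega$ and $\|T\|_{\op}\le\alpha$. Hence
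\[
  \|\Delta X\|_k\le\beta(3n\sqrt n+\sqrt{n\omega})e+\alpha'\gamma^3\ell e\le K_0\gamma^2e. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bcpp}
Let Assumptions~\ref{as:f}--\ref{as:comp} hold, and fix $\alpha',\beta'>0$ and $0<\eta<2/(n(1+C_2))$. If $0<\gamma\le\gamma_0$, $\beta=\beta'\gamma^2$ and $\alpha=\alpha'\gamma^3$, then $0<\mu\bar\alpha<1$ and the iterates of B-CPP satisfy~\eqref{eq:rate} for all $k\ge0$.
\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:drift} and Theorem~\ref{thm:cpp} use the algorithm only through~\eqref{eq:scaling} and~\eqref{eq:moments}. Both hold for B-CPP.
\end{proof}

\section{Comparison with the Original Statements}\label{sec:compare}

The formulas quoted from~\cite{cpp} in this section serve only for comparison. None of them was used above.

\subsection{Hypotheses and rates}

For CPP, \cite[Theorem~7]{cpp} requires $\eta\le1$ and $\eta<1/(2C_2)$. For B-CPP, \cite[Theorem~13]{cpp} requires $\eta\le1/2$ and $\eta<1/(2(n-1)^2+2C_2n)$. In both cases $\omega\eta<3/2$. Thus every choice of $\alpha'$, $\beta'$, $\eta$ and $w$ admitted there is admitted here. The consensus error is measured there in another fixed norm, which changes~\eqref{eq:rate} by a constant factor.

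The rate in~\cite[Theorem~7]{cpp} is the spectral radius of a nonnegative matrix $A$ with $A_{11}=1-\mu\alpha'\gamma^3/w$. The spectral radius of a nonnegative matrix is at least each of its diagonal entries, so~\eqref{eq:scaling} gives
\[
  1-\mu\bar\alpha\le A_{11}\le\rho(A).
\]
For B-CPP, the first diagonal entry of the corresponding matrix is exactly $1-\mu\bar\alpha$. Hence~\eqref{eq:rate} implies decay at the original rates.

\subsection{Thresholds}

The threshold for $\gamma$, like the prefactors, is an output of each proof. The value $\gamma'$ given for CPP in~\cite[Lemma~6]{cpp} depends on a choice of auxiliary norms, through constants such as $\theta_{\rm C}\le1\le\delta_{{\rm C},2}$. By its construction, every $\gamma<\gamma'$ admits a positive vector $v$ with $Av<v$. Rows $1$, $3$ and $5$ of this inequality imply
\[
  \frac\mu wv_1>\frac{2w\|s_R\|^2}{\mu n^2}v_3,\qquad
  \theta_{\rm C}v_3>9C_2\delta_{{\rm C},2}^2\gamma v_5,\qquad
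  v_5>3L^2\|s_C\|^2v_1 .
\]
Multiplying them and using $w\|s_R\|\|s_C\|\ge ws_R^\top s_C\ge n$, we find
\[
  \gamma'\le\frac{\theta_{\rm C}}{54C_2\delta_{{\rm C},2}^2}\cdot\frac{\mu^2}{L^2}.
\]
By contrast, $\gamma_0$ does not depend on $\mu$. If all other data, including $\alpha'$ and $\beta'$, are fixed and $\mu\to0$, then eventually $\gamma_0>\gamma'$. In this limit $1-\rho(A)=O(\mu^7)$, whereas Theorem~\ref{thm:cpp} with $\gamma=\gamma_0$ gives a gap $\mu\bar\alpha$ of order $\mu$. We have not optimized the dependence of $\gamma_0$ on the other data, and we do not claim that $\gamma_0\ge\gamma'$ for every instance and every choice of norms.

\section{Conclusions}\label{sec:conclusions}

Linear convergence of CPP follows from the single descent inequality~\eqref{eq:descent}. Once each error is divided by its own speed, the compression noise and all couplings but one contribute only $O(\gamma)$ times the squared total error. The argument needs just the one-step estimates~\eqref{eq:moments}, so it applies unchanged to B-CPP and to any other variant that satisfies them.

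\end{document}
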